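# Reducing the Voltage Margin of Modified Optimal Power Flow by a Constant Factor Is NP-Hard in Tree Networks with Deferrable Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gan, Topcu, Li and Low obtain an exact convex relaxation of optimal power flow in tree networks by giving up a margin $\varepsilon$ below the voltage upper bound, where $\varepsilon$ is the error of the linearized voltage. We ask how much of this margin can be recovered. When loads can be deferred over a horizon that is part of the input, attaining margin $c\varepsilon$ is NP-hard for every constant $c<1$. This holds under their exactness condition, with continuous controls, equal $r/x$ ratios, and the voltage band $[0.9,1.1]$. Two algorithms show that the result is nearly tight when the condition holds, $\varepsilon\le0.01$, and ratios and voltage bounds are in their practical ranges. Polynomially many cone programs, solved exactly, recover an inverse polynomial fraction of the margin for any horizon, and any fixed fraction below one for a fixed horizon.

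## I. INTRODUCTION

The optimal power flow (OPF) problem chooses power injections of least cost that respect the power flow equations and the voltage limits. In a tree network, the DistFlow equations [3] have a second-order-cone relaxation [4], which can fail when a voltage upper bound binds.

Gan, Topcu, Li and Low [1] avoid this failure by imposing the upper bound on the linearized voltage. Under a condition on reverse power flow, the relaxation of the modified problem is exact. Its solution is feasible for OPF, and costs no more than any operating point that stays $\varepsilon$ below the voltage upper bounds, where $\varepsilon$ is the largest linearization error. The result allows arbitrary injection constraints, so it covers demand response over several periods. The journal version [2] and later works [5], [6], [7] give further conditions for exactness. We study the other part of the guarantee, the margin $\varepsilon$.

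Known lower bounds do not determine what margin is needed. The NP-hardness proof for trees in [8] fixes the voltage magnitudes, which leaves no room for a margin. The strong NP-hardness result [9] uses mesh networks, and the inapproximability results of [10] use discrete demands. In the other direction, discretization solves single-period OPF on trees up to a small violation of the constraints [11], [12]. One might therefore expect a stronger relaxation, or repeated linearization, to always recover most of the margin.

This paper has three contributions. Firstly, we show that with deferrable loads no polynomial-time algorithm recovers any constant fraction of $\varepsilon$, unless P = NP. For $N$ buses and $T$ periods, even a fraction $2^{-(\log NT)^\beta}$ is out of reach, for each $\beta\in(0,1)$. Secondly, under the assumptions of Definition 1, we recover a fraction $(15NT)^{-4}$ with polynomially many cone programs. Thirdly, under the same assumptions, we attain any margin $\eta\in(0,\varepsilon]$ with $(2NT\varepsilon/\eta)^{O(T)}$ cone programs. Under the exponential time hypothesis (ETH), a nearly exponential dependence on $T$ is necessary.

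Section II states the problem, and Section III states the results. Section IV proves the lower bound. The remaining proofs are in the appendices.

## II. THE OPTIMAL POWER FLOW PROBLEM

### A. OPF with Deferrable Loads

The network is a tree on buses $0,\dots,N$, rooted at the substation $0$. Line $k$ joins bus $k$ to its parent $k^-$ and has impedance $z_k=r_k+\mathbf i x_k$, with $r_k,x_k>0$. Let $\mathcal P_j$ be the set of lines between $0$ and $j$. Line $m$ is *below* $k$ if $k\in\mathcal P_m\setminus\{m\}$. Write $\langle z,S\rangle=\operatorname{Re}(\bar zS)$.

Let $s_k=p_k+\mathbf iq_k$ be the injection at bus $k$, and $v_k$ its squared voltage magnitude, with $v_0=1$. Let $S_k=P_k+\mathbf iQ_k$ be the power sent from $k$ toward $k^-$, and $\ell_k$ the squared current. The DistFlow equations are

$$S_k=s_k+\sum_{m:\,m^-=k}(S_m-z_m\ell_m),\qquad v_k-v_{k^-}=2\langle z_k,S_k\rangle-|z_k|^2\ell_k, \tag{1}$$

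$$\ell_k=|S_k|^2/v_k. \tag{2}$$

A *relaxed point* satisfies (1), $v>0$ and $\ell_k\ge|S_k|^2/v_k$.

Every variable has one copy for each period $t=1,\dots,T$. The injections satisfy

$$\underline p_{k,t}\le p_{k,t}\le\overline p_{k,t},\qquad \underline q_{k,t}\le q_{k,t}\le\overline q_{k,t}, \tag{3}$$

$$\underline E_k\le\sum_tp_{k,t}\le\overline E_k. \tag{4}$$

Constraint (4) models a deferrable load, such as an electric vehicle that needs a given energy. For $\eta\ge0$ and given prices $\pi_{k,t}\in\mathbb C$, define

**OPF-$\eta$:**

$$\min\ \sum_{k,t}\big(r_k\ell_{k,t}+\langle\pi_{k,t},s_{k,t}\rangle\big)\quad\text{s.t. (1)–(4)},\quad \underline v_k\le v_{k,t}\le\overline v_k-\eta .$$

OPF is the case $\eta=0$.

**Remark 1:** Joining $T$ copies of the network at the substation gives a single-period problem on a tree with $NT$ lines, in which (4) is an injection constraint. The model is therefore covered by [1, Remarks 1 and 4].

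### B. The Modified Problem and Its Margin

Let $S^{\rm lin}(s)$ and $v^{\rm lin}(s)$ solve (1) with $\ell=0$. Every solution of (1) satisfies $S=S^{\rm lin}-\Lambda(\ell)$ and $v=v^{\rm lin}-g(\ell)$, where

$$\Lambda_k(\ell):=\sum_{m\text{ below }k}z_m\ell_m,\qquad g_j(\ell):=\sum_{k\in\mathcal P_j}\big(|z_k|^2\ell_k+2\langle z_k,\Lambda_k(\ell)\rangle\big). \tag{5}$$

In particular, $v\le v^{\rm lin}$ when $\ell\ge0$. The modified problem MOPF replaces $v\le\overline v$ by $v^{\rm lin}\le\overline v$. Its relaxation RMOPF allows relaxed points.

Put $A_k=2\max\{P_k^{\rm lin}(\overline p),0\}/\underline v_k$ and $B_k=2\max\{Q_k^{\rm lin}(\overline q),0\}/\underline v_k$. The condition of [1, Theorem 1], in the form of [2, Theorem 4(v)], is that for every line $m$,

$$r_m\prod_k(1-r_kA_k)>x_m\sum_kr_kB_k,\qquad x_m\prod_k(1-x_kB_k)>r_m\sum_kx_kA_k, \tag{6}$$

where $k$ ranges over $\mathcal P_{m^-}$. Applying that theorem with the injection held fixed and $\overline v$ large gives the following.

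**Fact 1** ([1], [2]): Suppose (6) holds in every period. For each relaxed point satisfying (3) and $v\ge\underline v$, there is a solution of (1)–(2) with the same injections, with $v\ge\underline v$, and with no larger loss. One second-order-cone program (SOCP) finds it.

We call this solution the *repair* of the relaxed point.

**Definition 1:** An instance, together with a given number $\varepsilon\in(0,0.01]$, is *standard* if

1. condition (6) holds in every period;
2. $r_k/x_k\in[0.1,10]$ and $0.9\le\underline v_k\le\overline v_k\le1.1$ for all $k$;
3. every solution of (1)–(3) with $v\ge1/2$ has $v^{\rm lin}-v\le\varepsilon$.

**Definition 2:** An algorithm *attains margin $\eta$* if, given a budget $C$, it either returns a feasible point of OPF of cost at most $C$, or correctly reports that OPF-$\eta$ has no feasible point of cost at most $C$.

On a standard instance, the feasible sets satisfy $\mathcal F_{\text{OPF-}\varepsilon}\subseteq\mathcal F_{\rm MOPF}\subseteq\mathcal F_{\rm OPF}$. Hence RMOPF attains margin $\varepsilon$.

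**Remark 2:** The least bound $\varepsilon^*$ in item 3 is the deviation defined in [1, Section III-B], with "practical" solutions read as those with $v\ge1/2$. Attaining margin $c\varepsilon^*$ implies attaining margin $c\varepsilon$, so our lower bound also applies to $\varepsilon^*$.

## III. HOW FAR THE MARGIN CAN BE REDUCED

### A. A Lower Bound

Let GAP$(c)$ be the problem of distinguishing standard instances for which OPF-$c\varepsilon$ is feasible from those for which OPF is infeasible. An algorithm that attains margin $c\varepsilon$ solves GAP$(c)$. In particular, RMOPF solves GAP$(1)$.

**Theorem 1:**

1. For each constant $c\in(0,1)$, GAP$(c)$ is NP-hard, with $\varepsilon$ a constant depending only on $c$. Under ETH, it cannot be solved in time $2^{O(T^\gamma)}$ times a polynomial in the input length, for any $\gamma<1$.
2. For each $\beta\in(0,1)$, GAP$\big(1-2^{-(\log NT)^\beta}\big)$ is NP-hard.

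Both statements hold with $r_k=x_k$ on all lines and $q\equiv0$, in each of the following classes:

- (a) trees with the band $[0.9,1.1]$ at every bus;
- (b) trees of depth two, with bands of width at least $0.1$ that depend on the bus.

The theorem concerns the worst case. Its instances have widely spread impedances, and $\varepsilon$ tends to zero as $c$ tends to one.

### B. Two Upper Bounds

As in the guarantee of [1], we treat an SOCP as solved exactly. In both theorems below, the remaining arithmetic is polynomial in $NT$ and the number of SOCPs.

**Theorem 2:** On standard instances, margin $\big(1-(15NT)^{-4}\big)\varepsilon$ is attained with $O((NT)^2)$ SOCPs and one random sampling step. The step is repeated at most twice in expectation, and the output is always correct.

*Proof:* In Appendix D.

**Theorem 3:** On standard instances, every margin $\eta\in(0,\varepsilon]$ is attained with $(2NT\varepsilon/\eta)^{O(T)}$ SOCPs of polynomial size.

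*Proof:* In Appendix E.

Thus an inverse polynomial fraction of the margin can be recovered, while a fraction only slightly larger than inverse polynomial cannot, unless P = NP. For a fixed horizon, including one period with box constraints, the margin can be made arbitrarily small.

## IV. PROOF OF THE MAIN RESULT

The idea can be seen on two consecutive lines. Suppose their contributions to $v^{\rm lin}$ at the far end are $2ay$ and $-2ay$, where $y\in[-1,1]$ and $a$ is small. Then $v^{\rm lin}$ there does not depend on $y$, but the true voltage is lower by about $4a^2y^2$. If $v^{\rm lin}$ slightly exceeds the bound, $y=\pm1$ is feasible with almost the full margin, whereas $y=0$ is infeasible. We use one such $y$ per period, and let deferrable loads on other branches impose linear inequalities on these values.

### A. A Covering Problem

A *test system* has $n$ tests, each reading $D$ variables over an alphabet $\Sigma$. Its *value* is the largest fraction of tests that one assignment satisfies. We use two published results.

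**Fact 2** ([13]): For each constant $\varsigma>0$, a 3SAT formula of size $m$ reduces in polynomial time to a test system with $D=2$, constant $|\Sigma|$ and $n\le m^{1+o(1)}$. The value is $1$ if the formula is satisfiable and at most $\varsigma$ otherwise.

**Fact 3** ([14]): For each $\beta'\in(0,1)$, there is a constant $D$ such that, with $|\Sigma|=2^{\Theta((\log n)^{\beta'})}$, it is NP-hard to distinguish value $1$ from value at most $\varsigma=2/|\Sigma|$.

By adding rejected symbols and dummy variables, we assume that $|\Sigma|\ge2$ is a power of two and that each test reads exactly $D$ distinct variables. Let $\rho$ be the reciprocal of a positive integer, and put

$$R:=|\Sigma|^D,\qquad T:=2nR,\qquad a:=\Big(\frac{\rho}{200R}\Big)^2 .$$

Write $\mathbb E$ for the average over $t=1,\dots,T$.

**Lemma 1:** Sets $W_1,\dots,W_M\subseteq\{1,\dots,T\}$ with the following properties can be built in time polynomial in $n$ and $R$.

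1. If the value is $1$, some $y\in\{-1,1\}^T$ has $\mathbb Ey_t=0$ and $\sum_{t\in W_e}y_t\ge0$ for all $e$.
2. If the value is at most $(\rho/10)^{D+1}$, every $y\in[-1,1]^T$ with $\mathbb Ey_t=0$ and $\sum_{t\in W_e}y_t\ge-4a|W_e|$ for all $e$ has $\mathbb Ey_t^2\le\rho$.

*Proof:* In Appendix A.

### B. The Construction

In this section and Appendix B, the constants in $O(a^i)$ are absolute. We take $\rho$ below a sufficiently small absolute constant. Since $a\le\rho^2$, each $O(a^3)$ term below is then smaller than $\rho a^2$ in absolute value.

*Network.* Bus 1, the *hub*, is the only child of the substation. Paths numbered $e=0,\dots,M$, called *laterals*, hang from the hub. Each consists of a *head* followed by $L$ further buses. We take $L=a^{-3}$ in class (a) and $L=0$ in class (b). Thus $N=1+(M+1)(L+1)$. Put $\lambda=a^3/N^2$ and

$$r_k=x_k=\lambda^{1-|\mathcal P_k|}.$$

*Injections.* Set $q\equiv0$, and write $\hat p_k=r_kp_k$. At the hub and at the head of lateral $e$, respectively,

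$$\hat p_t=ay_t,\qquad \hat p_t=ay^e_t+\kappa_e,\qquad\text{with } y_t,\,y^e_t\in[-1,1].$$

Here $\kappa_0=4\rho a^2$, and $\kappa_e=3a^2$ for $e\ge1$. Put $W_0=\{1,\dots,T\}$ and fix $y^e_t=1$ for $t\notin W_e$. The energy constraints are

$$\sum_ty_t=0,\qquad\sum_{t\in W_e}y^e_t=0\quad(e=0,\dots,M). \tag{7}$$

These constraints have the form (3)–(4). Physically, each head has a fixed generator and a load that may run in the window $W_e$. The load needs half of the energy that its rate limit allows.

Each bus after a head has the fixed injection $\hat p=1/(20L)$ on lateral $0$, and $\hat p=-1/(20L)$ on the other laterals. If $j$ is the $i$-th such bus, put $h_j=\pm i/(10L)$, with the same sign. Put $h_j=0$ at the heads.

*Voltage bounds.* All bands are $[0.9,1.1]$, except that in class (b) head $0$ has $[0.9,1]$ and the other heads have $[1,1.1]$. In both classes, $1+h_j$ lies in the band of bus $j$. It equals the upper bound at the end of lateral $0$, and the lower bound at the end of every other lateral.

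Finally, put $\varepsilon:=4a^2(1+\rho)$.

**Lemma 2:** In each period and for all injections satisfying (3), equations (1)–(2) have a solution with $v\ge1/2$. At each bus $j$ of lateral $e$, every such solution satisfies

$$v^{\rm lin}_{j,t}=1+h_j+2a(y_t+y^e_t)+2\kappa_e+O(a^3), \tag{8}$$

$$g_{j,t}=2a^2\big(y_t^2+(y^e_t)^2\big)+O(a^3). \tag{9}$$

At the hub, $v_{1,t}=1+O(a)$. The instance is standard.

*Proof:* In Appendix B.

### C. The Proof of Theorem 1

**Claim 1:** If the value is $1$, then OPF-$(1-4\rho)\varepsilon$ is feasible.

*Proof:* Take $y$ from Lemma 1, and put $y^0=-y$. For $e\ge1$ we have $\sum_{W_e}(-y_t)\le0\le|W_e|$. We can therefore choose $y^e_t\in[-y_t,1]$ for $t\in W_e$ with sum zero. Then (7) holds, and $y_t+y^e_t\in[0,2]$ in every period. Take the power flow solution of Lemma 2.

On a lateral $e\ge1$, equations (8)–(9) give

$$v_{j,t}\ge1+h_j+6a^2-4a^2-O(a^3)\ge\underline v_j,\qquad v_{j,t}\le1+O(a)\le1.1-\varepsilon .$$

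The hub also lies in $[0.9,\,1.1-\varepsilon]$. On lateral $0$,

$$v_{j,t}=1+h_j+8\rho a^2-4a^2+O(a^3).$$

This is at least $0.9$ and at most $\overline v_j-4a^2(1-3\rho)$. The claim follows because $4a^2(1-3\rho)\ge(1-4\rho)\varepsilon$. ∎

**Claim 2:** Suppose the value is at most $(\rho/10)^{D+1}$. Then every point that satisfies all constraints of OPF, except possibly the energy constraint of head $0$, has $\mathbb Ey^0_t<-\rho a$. In particular, OPF is infeasible.

*Proof:* At the end $j$ of a lateral $e\ge1$, we have $v^{\rm lin}_{j,t}\ge v_{j,t}\ge1+h_j$. By (8), $y_t+y^e_t\ge-4a$. Summing over $W_e$ and using (7) gives $\sum_{W_e}y_t\ge-4a|W_e|$. Lemma 1 now yields $\mathbb Ey_t^2\le\rho$.

The upper bound at the end of lateral $0$ gives

$$2a(y_t+y_t^0)+8\rho a^2\le2a^2\big(y_t^2+(y_t^0)^2\big)+O(a^3). \tag{10}$$

Hence $y_t+y_t^0\le3a$ for all $t$. Suppose that $\mathbb Ey^0_t\ge-\rho a$. Then $\mathbb E(y_t+y_t^0)\ge-a$, and so $\mathbb E|y_t+y^0_t|\le7a$. It follows that $\mathbb E(y_t^0)^2\le\rho+14a$. Averaging (10) gives

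$$6\rho a^2\le4\rho a^2+O(a^3),$$

a contradiction. ∎

For part 1, fix $\rho\le(1-c)/4$ and apply Fact 2 with $\varsigma=(\rho/10)^3$. Then $R$, $a$, $L$ and $\varepsilon$ are constants, and Claims 1 and 2 give a polynomial reduction to GAP$(c)$. Moreover, $T\le m^{1+o(1)}$. An algorithm with the running time in part 1 would solve 3SAT in time $2^{o(m)}$. By the sparsification lemma [18], this contradicts ETH.

For part 2, apply Fact 3 with $\beta'\in(\beta,1)$, and take $1/\rho=\lfloor\varsigma^{-1/(D+1)}/10\rfloor$. Then $\varsigma\le(\rho/10)^{D+1}$, and $R$, $1/a$ and $L$ are at most $n^{o(1)}$. Hence $NT=n^{O(1)}$, and all data are rational numbers of polynomial bit length. For large $n$,

$$4\rho=2^{-\Omega((\log n)^{\beta'})}\le2^{-(\log NT)^\beta}.$$

This completes the proof of Theorem 1. ∎

**Remark 3:** Attaining these margins is also NP-hard on instances for which OPF-$\varepsilon$ is feasible. Drop the energy constraint of head $0$. By (8)–(9), the choice $y=0$, $y^0\equiv-5a$, and $y^e=0$ on $W_e$ for $e\ge1$ is feasible for OPF-$\varepsilon$. Now penalize curtailment at head $0$ by adding $-\frac{4NT}{\rho a}\mathbb Ey_t^0$ to the loss; the constant part of this term can be moved into the budget. The loss is at most $2NT$, since $r_k\ge1$ and $r_k^2\ell_k\le2$ by Appendix B. The point of Claim 1 then costs at most $2NT$. Under the hypothesis of Claim 2, every feasible point costs more than $4NT$.

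### D. Connection with Prior Work

Lemma 1 adapts known ideas. Bellare and Rogaway [15] encode proof systems as quadratic programs over local distributions, and Brieden [16] proves constant-factor hardness of norm maximization over polytopes. Hadamard encodings of labels appear in [17]. We need a version with sign vectors, homogeneous $0/1$ inequalities and a tolerance, so we prove it in full.

Theorem 3 uses discretization along a tree decomposition, as do [11] and [12]. Those methods allow a small violation of the constraints. Here the output is feasible, and the number of SOCPs depends on the accuracy only through $\varepsilon/\eta$. The sampling step of Theorem 2 is an elementary substitute for a plank theorem [20].

## V. CONCLUSION

With deferrable loads and an unbounded horizon, no polynomial-time algorithm improves the worst-case margin of [1] by a constant factor, unless P = NP. On standard instances, cone programming recovers an inverse polynomial fraction of the margin, and nearly all of it when the horizon is fixed. The best recoverable fraction, between those of Theorems 1 and 2, remains open.

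## APPENDIX

### A. Proof of Lemma 1

Identify $\Sigma$ with a vector space over $\mathbb F_2$, so that $\Sigma^D$ has $R$ characters $\chi$, with values $\pm1$. Index the periods by triples $(u,\chi,\sigma)$, where $u$ is a test and $\sigma=\pm1$. If $u$ reads variable $i$ and $\psi$ is a character of $\Sigma$, write $\psi_i$ for the character $b\mapsto\psi(b_i)$ of the local assignments $b$ of $u$. The sets are:

- (i) $\{(u,\chi,+),(u,\chi,-)\}$, for all $u$ and $\chi$;
- (ii) $\{(u,\chi,\chi(b)):\chi\}$, for all $u$ and $b\in\Sigma^D$;
- (iii) $\{(u,\chi,-\chi(b)):\chi\}$, for all $u$ and all $b$ rejected by $u$;
- (iv) $\{(u,\psi_i,+),(u',\psi_i,-)\}$, for all $i$, all $\psi$, and all ordered pairs $u\ne u'$ of tests that read $i$.

*Part 1.* Let $b^u$ be the restriction of a satisfying assignment to $u$, and put $y_{(u,\chi,\sigma)}=\sigma\chi(b^u)$. The sums over sets (i) and (iv) vanish, and hence $\mathbb Ey_t=0$. Since $\sum_\chi\chi(b)\chi(b^u)=R\cdot\mathbf 1[b=b^u]$, the sums over sets (ii) are nonnegative and those over sets (iii) vanish.

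*Part 2.* Put $\tau=4a$ and $\theta=2\sqrt\tau=\rho/(50R)$. The $nR$ numbers $y_{(u,\chi,+)}+y_{(u,\chi,-)}+2\tau$ are nonnegative and have mean $2\tau$. Call $u$ *good* if all of its $R$ numbers are at most $\sqrt\tau$. By Markov's inequality, at most $\theta nR=\rho n/50$ tests are not good.

Write $y_{u,\chi}=y_{(u,\chi,+)}$ and define

$$\mu_u(b)=\frac1R\sum_\chi\chi(b)y_{u,\chi},\qquad \mu_{u,i}(\alpha)=\sum_{b:\,b_i=\alpha}\mu_u(b)=\frac1{|\Sigma|}\sum_\psi\psi(\alpha)y_{u,\psi_i}.$$

For good $u$, we have $y_{(u,\chi,\sigma)}\le\sigma y_{u,\chi}+\sqrt\tau$. Each set $W$ that involves only good tests therefore gives $\sum_W\sigma y_{u,\chi}\ge-\theta|W|$. For good $u$ and $u'$, sets (ii), (iii) and (iv) yield, respectively,

$$\mu_u(b)\ge-\theta,\qquad\mu_u(b)\le\theta\ \text{ for rejected }b,\qquad|\mu_{u,i}(\alpha)-\mu_{u',i}(\alpha)|\le2\theta. \tag{11}$$

Also $\sum_b\mu_u(b)=y_{u,1}\le1$, where $1$ is the trivial character. Hence $\sum_b|\mu_u(b)|\le1+2R\theta\le2$. Parseval's identity gives

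$$\frac1R\sum_\chi y_{u,\chi}^2=\sum_b\mu_u(b)^2\le2\max_b|\mu_u(b)|.$$

A good test has $|y_{(u,\chi,+)}+y_{(u,\chi,-)}|\le\theta$. The mean of $y_t^2$ over its $2R$ periods is therefore at most $2\max_b|\mu_u(b)|+\theta$.

Suppose that $\mathbb Ey_t^2>\rho$. Call a good test *heavy* if $|\mu_u(b^u)|\ge\rho/4$ for some $b^u$. The fraction of heavy tests exceeds $\rho-\rho/50-\rho/2-\theta>\rho/4$. By (11), a heavy test has $\mu_u(b^u)\ge\rho/4$ and accepts $b^u$.

For each variable $i$ read by a good test, fix one such test $u_i$, and list the symbols $\alpha$ with $\mu_{u_i,i}(\alpha)\ge\rho/5$. The list has at most $10/\rho$ entries. If a heavy test $u$ reads $i$, then $b^u_i$ is on this list, because (11) gives

$$\mu_{u_i,i}(b^u_i)\ge\rho/4-R\theta-2\theta\ge\rho/5.$$

Choose each variable independently and uniformly from its list, and arbitrarily if it has no listed symbol. The expected fraction of satisfied tests is at least $(\rho/4)(\rho/10)^D>(\rho/10)^{D+1}$, a contradiction. ∎

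### B. Proof of Lemma 2

Fix a period. Put $\hat S_k=r_kS_k$, $\hat\ell_k=r_k^2\ell_k$ and $\nu=4N\lambda=4a^3/N$. Equation (2) becomes $\hat\ell_k=|\hat S_k|^2/v_k$, and (1) gives

$$\hat S_k=\hat p_k+\sum_{m\text{ below }k}\frac{r_k}{r_m}\big(\hat p_m-(1+\mathbf i)\hat\ell_m\big).$$

Here $|\hat p_m|\le2a$ and $r_k/r_m\le\lambda$. If $0\le\hat\ell_m\le2$ for all $m$ below $k$, then

$$|\hat S_k-\hat p_k|\le\nu,\qquad0\le\langle z_k,\Lambda_k\rangle=2\sum_{m\text{ below }k}\frac{r_k}{r_m}\hat\ell_m\le\nu. \tag{12}$$

Taking $\hat\ell=0$ gives $v_j^{\rm lin}=1+2\sum_{k\in\mathcal P_j}\hat p_k+O(a^3)$, which is (8).

Consider the box $\mathcal B=\{\hat\ell:0\le\hat\ell_k\le2(|\hat p_k|+\nu)^2\}\subseteq[0,2]^N$. For $\hat\ell\in\mathcal B$, define $S$ and $v$ by (1). By (5) and (12),

$$g_j=2\sum_{k\in\mathcal P_j}\hat\ell_k+O(a^3).$$

When $L>0$, the lines after a head contribute at most $4L\big(1/(20L)+\nu\big)^2=O(a^3)$ to this expression. Hence $g=O(a^2)$. It follows that $v\ge0.9-O(a)\ge1/2$ everywhere, and that $v=1+O(a)$ at the hub and the heads.

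By (12), the continuous map $\hat\ell\mapsto(|\hat S_k|^2/v_k)_k$ sends $\mathcal B$ into itself. Brouwer's theorem gives a solution. Conversely, every solution with $v\ge1/2$ lies in $\mathcal B$, by (12) and induction from the leaves.

For such a solution, $\hat\ell_k=\hat p_k^2+O(a^3)$ at the hub and the heads. This proves (9), as well as $g_1=2a^2y_t^2+O(a^3)$. Thus $g\le4a^2+O(a^3)\le\varepsilon\le0.01$.

It remains to check (6). We have $B_k=0$, and along every path $\sum_kr_kA_k\le(0.1+O(a))/0.9<1$. Since $r=x$, both inequalities in (6) hold. ∎

### C. Two Estimates

We work on the joined network of Remark 1 and assume that the instance is standard. For a real vector $\alpha$ indexed by lines, define

$$d_{jm}=|z_m|\sum_{k\in\mathcal P_j\cap\mathcal P_m}|z_k|,\qquad\|\alpha\|_j=\sum_md_{jm}|\alpha_m|,\qquad\|\alpha\|=\max_j\|\alpha\|_j .$$

The range of $r/x$ implies $\langle z_k,z_m\rangle\ge\frac{20}{101}|z_k||z_m|$. Hence (5) gives

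$$|g_j(\alpha)|\le2\|\alpha\|_j,\qquad\text{and}\qquad g_j(\alpha)\ge\tfrac13\|\alpha\|_j\ \text{ if }\alpha\ge0. \tag{13}$$

For $k\in\mathcal P_m$ we have $d_{jk}|z_m|\le d_{jm}|z_k|$. Expanding one factor of $|\Lambda_k(\alpha)|^2$ therefore gives

$$\sum_kd_{jk}|\Lambda_k(\alpha)|^2\le\sum_md_{jm}|\alpha_m|\sum_{k\in\mathcal P_m}|z_k||\Lambda_k(\alpha)|\le\|\alpha\|_j\,\|\alpha\|. \tag{14}$$

The last step uses that the inner sum is at most $\|\alpha\|_m$.

**Lemma 3:** Let $H_j(s)=\sum_kd_{jk}|S_k^{\rm lin}(s)|^2$. Every solution of (1)–(3) with $0.9\le v\le1.2$ satisfies $H_j/5\le g_j\le4H_j$.

*Proof:* By (2), $\sum_kd_{jk}|S_k|^2$ lies between $0.9\|\ell\|_j$ and $1.2\|\ell\|_j$. By (13), $\|\ell\|\le3\varepsilon\le0.03$. Since $S^{\rm lin}=S+\Lambda(\ell)$, the triangle inequality and (14) give

$$(\sqrt{0.9}-\sqrt{0.03})^2\|\ell\|_j\le H_j\le(\sqrt{1.2}+\sqrt{0.03})^2\|\ell\|_j .$$

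Thus $0.6\|\ell\|_j\le H_j\le1.61\|\ell\|_j$. Now apply (13). ∎

The *slack* of a relaxed point $w=(s,S,\ell,v)$ is $\xi_k(w)=\ell_k-|S_k|^2/v_k$. The function $|S|^2/v$ is convex. Take two relaxed points with $v_k,v_k'\ge0.9$ and $\ell_k,\ell_k'\le U_k$. The gradient inequality at each of them gives

$$\left|\frac{|S_k|^2}{v_k}-\frac{|S_k'|^2}{v_k'}\right|\le2\sqrt{\frac{U_k}{0.9}}\,|S_k-S_k'|+\frac{U_k}{0.9}\,|v_k-v_k'|. \tag{15}$$

**Lemma 4:** Let $w$ be a relaxed point satisfying (3), $v\ge\underline v$ and $g\le\varepsilon$. Its repair $w'$ satisfies $|v'_j-v_j|\le6\|\xi(w)\|$ for all $j$.

*Proof:* Put $\alpha=\ell-\ell'$ and $U=\ell+\ell'$, so that $\|U\|\le6\varepsilon$. We have $S'-S=\Lambda(\alpha)$ and $|v'_k-v_k|\le2\|\alpha\|$. The left side of (15) equals $|\alpha_k-\xi_k(w)|$. Sum (15) with weights $d_{jk}$, and use the Cauchy–Schwarz inequality and (14). This gives

$$\|\alpha\|\le\|\xi(w)\|+\Big(2\sqrt{6\varepsilon/0.9}+12\varepsilon/0.9\Big)\|\alpha\|\le\|\xi(w)\|+\tfrac23\|\alpha\| .$$

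Hence $\|\alpha\|\le3\|\xi(w)\|$. ∎

### D. Proof of Theorem 2

Let $n=NT$ and $\delta=(15n)^{-4}$. For a set $J$ of buses of the joined network, let $\mathcal K(J)$ be the set of relaxed points that satisfy (3)–(4), have cost at most $C$, and obey

$$v\ge\underline v,\qquad v_j^{\rm lin}\le\overline v_j+\delta\varepsilon\,\mathbf 1[j\in J].$$

This set is convex and compact. Call a feasible point of OPF-$(1-\delta)\varepsilon$ of cost at most $C$ a *target*. Start with all non-substation buses in $J$. Then $\mathcal K(J)$ contains every target, and we maintain this property. If $\mathcal K(J)$ is ever empty, report that no target exists.

*Pruning.* Maximize and minimize each of the $2n$ linear forms $\phi\in\{P_k^{\rm lin},Q_k^{\rm lin}\}$ over $\mathcal K(J)$. Let $w_\phi^+$ and $w_\phi^-$ be the optimizers, and let $M_\phi=\max_{\mathcal K(J)}|\phi|$. Put

$$\widehat H_j=\sum_kd_{jk}\big(M_{P_k^{\rm lin}}^2+M_{Q_k^{\rm lin}}^2\big).$$

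Suppose some $j\in J$ has $\widehat H_j\le\varepsilon/8$. By Lemma 3, every target has $g_j\le\varepsilon/2$, and hence $v_j^{\rm lin}\le\overline v_j$. Remove $j$ from $J$ and repeat. After $O(n^2)$ SOCPs, every $j\in J$ has $\widehat H_j>\varepsilon/8$.

*Sampling.* Choose independent uniform $\omega_\phi\in[0,1]$, and put

$$w=\frac1{2n}\sum_\phi\big(\omega_\phi w_\phi^++(1-\omega_\phi)w_\phi^-\big)\in\mathcal K(J),\qquad\theta=\frac1{32n^2}.$$

We want $|\phi(w)|\ge\theta M_\phi$ for all $\phi$. This is automatic if $M_\phi=0$, or if the range of $\phi$ on $\mathcal K(J)$ has length less than $M_\phi/2$. Otherwise, given the other $\omega$'s, the value $\phi(w)$ is uniform on an interval of length at least $M_\phi/(4n)$. The inequality then fails with probability at most $8n\theta$. The total failure probability is at most $16n^2\theta=1/2$. Resample until all the inequalities hold.

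*Output.* Return the repair $w'$ of $w$. It has cost at most $C$, and $\underline v\le v'\le v^{\rm lin}\le1.2$. For $j\notin J$, we have $v_j'\le v_j^{\rm lin}\le\overline v_j$. For $j\in J$, Lemma 3 gives

$$g_j(\ell')\ge\frac{\theta^2\widehat H_j}{5}>\frac{\varepsilon}{40960\,n^4}\ge\delta\varepsilon,$$

so again $v_j'\le\overline v_j$. Thus $w'$ is feasible for OPF. ∎

### E. Proof of Theorem 3

Let $\mathcal K$ be the set of relaxed points that satisfy (3)–(4), $\underline v\le v\le\overline v-\eta$ and $g\le\varepsilon$, and have cost at most $C$. It is convex and compact, and it contains every feasible point of OPF-$\eta$ within the budget. If it is empty, report that no such point exists. Otherwise we look for a point of $\mathcal K$ with small slack. Put $h=\eta/(540N^2\varepsilon)$.

*Step 1: decomposition.* Give each bus the variables $s,S,\ell,v,S^{\rm lin},v^{\rm lin}$ of all periods, and the total cost of its subtree. Split each sum over children into partial sums. Regard these auxiliary variables as coordinates of $\mathcal K$.

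For each bus $k$, form a path of *bags* of variables. The first bag holds the variables of $k$. There is one further bag for each child, holding the variables of $k$, those of the child, and the partial sums before and after that child. Join this bag to the child's first bag.

The result is a tree with $2N$ edges and bags of size $O(T)$. Every constraint of $\mathcal K$ involves a single bag, and the bags containing any given variable are connected. For a set $B$ of variables, let $\Delta_B$ be the projection of $\mathcal K-\mathcal K$ onto $B$. It is convex and symmetric.

*Step 2: continuity of the slack.* Put $U_k=3\varepsilon/d_{kk}$. On $\mathcal K$, inequality (13) gives $\ell_k\le U_k$, and so $|S_k|\le\sqrt{1.1U_k}$. Suppose that $w,w'\in\mathcal K$, that $(w-w')|_B\in\zeta\Delta_B$, and that $B$ holds the variables of $k$. Then (15) gives, in each period,

$$|\xi_k(w)-\xi_k(w')|\le\zeta U_k\Big(1+4\sqrt{1.1/0.9}+0.2/0.9\Big)\le6\zeta U_k. \tag{16}$$

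*Step 3: nets.* For each bag $B$, we build a finite set $\mathcal Y_B\subseteq\mathcal K$ such that every $w\in\mathcal K$ has some $w^B\in\mathcal Y_B$ with $(w-w^B)|_B\in h\Delta_B$.

The span of $\Delta_B$, of dimension $b=O(T)$, is found by $O(T^2)$ linear optimizations. If $b=0$, one point suffices. Otherwise we use the following result of [19]. Given a compact set spanning $\mathbb R^b$, polynomially many (in $b$) linear optimizations find elements $e_1,\dots,e_b$ such that every element of the set is a combination of them with coefficients in $[-2,2]$.

Apply this to $\Delta_B$. In the basis $e_i$, the projection of $\mathcal K$ onto $B$ lies in a cube of side 4. Divide the cube into cells of side at most $h/b$. For each cell that meets the projection, find by an SOCP a point of $\mathcal K$ that projects into it. Two points of one cell differ by $\sum\alpha_ie_i$ with $\sum|\alpha_i|\le h$, and this vector lies in $h\Delta_B$. The points found therefore form a suitable $\mathcal Y_B$, of size at most $\lceil4b/h\rceil^b$.

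*Step 4: selection.* We seek one $w^B\in\mathcal Y_B$ for each bag such that

- $\xi_k(w^B)\le6hU_k$ in all periods, whenever $B$ holds the variables of $k$;
- $(w^B-w^{B'})|_{B\cap B'}\in2h\Delta_{B\cap B'}$ for adjacent bags $B$ and $B'$.

The second condition is tested by one SOCP for each pair of candidates. Dynamic programming on the tree then finds such a selection if one exists.

A feasible point of OPF-$\eta$ within the budget has zero slack. By (16), its approximations from Step 3 form a selection. If no selection exists, we can therefore report that there is no such point.

*Step 5: gluing.* For each edge $f=\{B,B'\}$, Step 4 gives $a^f,b^f\in\mathcal K$ with

$$w^B+2hb^f=w^{B'}+2ha^f\quad\text{on }B\cap B'.$$

For any bag $A$, let $c^{f,A}=b^f$ if $A$ is on the same side of $f$ as $B$, and let $c^{f,A}=a^f$ otherwise. Define $w$ on $A$ by

$$w|_A=\frac{w^A+2h\sum_fc^{f,A}}{1+4hN}\,\bigg|_A .$$

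Adjacent bags agree on their common variables, so $w$ is well defined. On each bag, $w$ is a convex combination of points of $\mathcal K$. Since every constraint is convex and involves one bag, $w\in\mathcal K$.

Moreover, $(w-w^A)|_A\in4hN\Delta_A$. By (16),

$$\xi_k(w)\le6hU_k+24hNU_k\le30hNU_k .$$

We have $d_{jk}\le d_{kk}$, and $d_{jk}=0$ across different periods. Hence $\|\xi(w)\|\le90hN^2\varepsilon=\eta/6$. By Lemma 4, the repair $w'$ of $w$ satisfies $v'\le v+\eta\le\overline v$. It is therefore feasible for OPF, and its cost is at most $C$.

The number of SOCPs used is $(2NT\varepsilon/\eta)^{O(T)}$. ∎
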